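# Nonsmooth SOR for $L^1$-fitting: Worst-case complexity and the price of the safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonsmooth SOR method of Glowinski, Kärkkäinen, Valkonen and Ivannikov minimizes a positive definite quadratic plus a weighted $\ell^1$ fitting term. As a safeguard, it switches over-relaxation off whenever an unknown crosses its datum. For red–black matrices with unit diagonal and condition number $\kappa$, linear SOR with Young's optimal parameter reduces the objective error by a factor $\delta$ in $O(\sqrt\kappa\log(1/\delta))$ sweeps. We prove that, on the same class and with the same parameter, the nonsmooth method needs $\Theta(\kappa\log(1/\delta))$ sweeps in the worst case, as many as Gauss–Seidel. Every parameter between 1 and Young's value needs $\kappa^{1-o(1)}\log(1/\delta)$ sweeps. With Young's parameter, the square-root speed-up does survive in runs where each unknown triggers the safeguard a bounded number of times. Our slow examples use specially constructed matrices; the case of the five-point Laplacian remains open.

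**AMS Subject Classification:** 65F10, 65K05, 90C25, 90C60

**Key words:** over-relaxation, nonsmooth optimization, $L^1$-fitting, worst-case complexity

## 1 Introduction

We are interested in the number of relaxation sweeps needed to solve

$$\min_{v\in\mathbb R^N}J(v),\qquad J(v)=\tfrac12Av\cdot v-b\cdot v+\sum_{i=1}^N\alpha_i|v_i-z_i|, \tag{1}$$

where $A$ is symmetric positive definite and $\alpha_i>0$. Such problems arise when smooth images are denoised by $L^1$-fitting [5].

Glowinski, Kärkkäinen, Valkonen and Ivannikov [2] solve (1) by minimizing exactly in one unknown at a time and over-relaxing the result by a factor $\omega$. A safeguard lowers the factor when the unknown meets its kink $z_i$. They prove convergence, without a rate, for $1<\omega\le\omega_{\rm opt}$, where $\omega_{\rm opt}$ is the optimal SOR parameter for linear systems with matrix $A$. Their experiments show large gains, for instance 140 sweeps against 1610 for Gauss–Seidel.

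The reason for over-relaxing is Young's theory [12]. For consistently ordered matrices of condition number $\kappa$, it lowers the number of sweeps from order $\kappa$ to order $\sqrt\kappa$. It is natural to expect the same for (1), since the safeguard only replaces some SOR steps by shorter ones that decrease $J$. We show that this expectation is false. With $\omega=\omega_{\rm opt}$ the worst case is again of order $\kappa$, and no parameter allowed in [2] lowers the exponent.

Known results for related methods do not suggest such a loss. Cryer [1] related the asymptotic rate of projected SOR on nondegenerate problems to that of linear SOR. Luo and Tseng [7] proved linear convergence of matrix splitting methods for affine variational inequalities. Park [10] recently showed that, for positive definite $A$, a block separable convex term cannot worsen the sharp energy contraction factor of block Gauss–Seidel. Nor is (1) intrinsically hard: accelerated proximal gradient methods solve it in $O(\sqrt\kappa\log(1/\delta))$ iterations [9].

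The closest negative results we know concern the heavy-ball method on nonquadratic functions [4, 6], where the obstruction is a cycle, and cyclic coordinate descent on general quadratics [11], where the linear iteration is already slow. Neither obstruction is available here, because $J$ decreases at every step and linear SOR is fast on our matrices. We instead prescribe a slow trajectory and then build a matrix that produces it. This uses three classical tools: the link between SOR and Chebyshev polynomials [3], the design of hard matrices through their spectral measure (cf. [8]), and Naimark's dilation.

Section 2 describes the algorithm and states the main theorem. Section 3 proves the upper bounds. Section 4 shows how to realize a prescribed trajectory, Section 5 constructs its basic unit, and Section 6 completes the proof of the lower bounds. Section 7 discusses what remains open.

## 2 The algorithm and the main result

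### 2.1 Description of the algorithm

Throughout, $A$ has the red–black form

$$A=\begin{pmatrix}I&-B\\-B^T&I\end{pmatrix},\qquad \|B\|=\frac{\kappa-1}{\kappa+1}. \tag{2}$$

Thus $A$ is consistently ordered and has condition number $\kappa$. Young's parameter is

$$\omega_\kappa=2-\frac{4\sqrt\kappa}{(\sqrt\kappa+1)^2}.$$

Fix $\omega\in[1,\omega_\kappa]$ and a *fallback factor* $\theta\in[1,2)$. A sweep $u^n\mapsto u^{n+1}$ visits $i=1,\dots,N$ in turn. Let $x$ be the current value of unknown $i$, and let $t$ minimize $J$ with respect to this unknown. The new value is $y=x+\omega_i^n(t-x)$, where

$$\omega_i^n=\begin{cases}1&\text{if } t=z_i,\\ \theta&\text{if } t\ne z_i\text{ and }(t-z_i)(x-z_i)\le0,\\ \min\big(\omega,\frac{x-z_i}{x-t}\big)&\text{if } t\text{ lies strictly between }x\text{ and }z_i,\\ \omega&\text{otherwise.}\end{cases} \tag{3}$$

For $\theta=1$ this is exactly algorithm (49)–(51), (55)–(57) of [2]. We allow $\theta>1$ to show that a milder safeguard does not help.

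We write $\varepsilon=2-\omega$ and $\rho=\omega-1$. The letters $c,C$ denote positive constants depending only on $\theta$.

### 2.2 Statement of the main result

Let $E_n=J(u^n)-\min J$. Let $W_n$ be the supremum of $E_n/E_0$ over all problems (1), (2), in any dimension, and all nonoptimal $u^0$. Define

$$n(\delta)=\min\{n: W_n\le\delta\}.$$

**Theorem 2.1.** *Let $\theta\in[1,2)$ and let $\kappa$ be sufficiently large. For all $\omega\in[1,\omega_\kappa]$ and $0<\delta\le\frac12$,*

$$c\,\kappa\,e^{-3\sqrt{\log\kappa}}\,\log\frac1\delta\ \le\ n(\delta)\ \le\ C\,\kappa\log\frac1\delta. \tag{4}$$

*If moreover $\omega\ge2-\kappa^{-\beta}$, with $\beta>0$ fixed and $\kappa$ sufficiently large in terms of $\beta$ and $\theta$, then*

$$n(\delta)\ge c_{\beta,\theta}\,\kappa\log\frac1\delta. \tag{5}$$

*In particular, $n(\delta)$ is of exact order $\kappa\log(1/\delta)$ for $\omega=\omega_\kappa$.*

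## 3 Upper bounds

**Theorem 3.1.** *For every problem (1), (2) and every $\omega\in[1,\omega_\kappa]$,*

$$E_n\le C\kappa E_0/n. \tag{6}$$

*Suppose that $\omega=\omega_\kappa$ and that, for each $i$, a factor other than $\omega$ is used in at most $q$ of the first $n$ sweeps. Then*

$$E_n\le C(1+q)^{2/3}\sqrt\kappa\,E_0/n. \tag{7}$$

*Proof.* Let $u$ be the minimizer. Put $e^j=u^j-u$, $d^j=u^{j+1}-u^j$ and $\varepsilon_i^j=1/\omega_i^j-1/2$. Then $c\varepsilon\le\varepsilon_i^j\le\frac12$ and $\varepsilon\ge\kappa^{-1/2}$. Since $E_j\ge\frac12Ae^j\cdot e^j$,

$$|e^j|^2\le2\kappa E_j,\qquad |Ae^j|^2\le4E_j. \tag{8}$$

1) As a function of unknown $i$, $J$ equals $\frac12(v-\bar v)^2+\alpha_i|v-z_i|$ up to a constant. The number $\lambda_i=\bar v-t$ is a subgradient of $\alpha_i|\cdot-z_i|$ at $t$. In each case of (3) it is also a subgradient at $y$. Moreover

$$x-\bar v+d_i^j/\omega_i^j+\lambda_i=0. \tag{9}$$

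By strong convexity, the step lowers $J$ by at least $(y-\bar v+\lambda_i)(x-y)+\frac12(d_i^j)^2=\varepsilon_i^j(d_i^j)^2$. Hence $E_j$ is nonincreasing, and

$$\sum_{j,i}\varepsilon_i^j(d_i^j)^2\le E_0,\qquad\sum_j|d^j|^2\le C\sqrt\kappa E_0. \tag{10}$$

2) Write $A=I-L-L^T$ with $L$ strictly lower triangular. By (9), the vector $-(\operatorname{diag}(\varepsilon_i^j)+L^T-\frac12I)d^j$ is a subgradient of $J$ at $u^{j+1}$.

Let $\Sigma=\operatorname{diag}(I,-I)$. For any $e$, the vector $(L-\frac12I)e+\frac12\Sigma e$ has first block zero and the same second block as $-Ae$. Convexity therefore gives

$$E_{j+1}\le\sum_i\varepsilon_i^j|d_i^j|\,|e_i^{j+1}|+\tfrac12d^j\cdot\Sigma e^{j+1}+|d^j|\,|Ae^{j+1}|.$$

Now

$$2d^j\cdot\Sigma e^{j+1}=e^{j+1}\cdot\Sigma e^{j+1}-e^j\cdot\Sigma e^j+d^j\cdot\Sigma d^j,$$

and $|e^j\cdot\Sigma e^j|=|Ae^j\cdot\Sigma e^j|\le C\sqrt\kappa E_0$. Summing over $j<n$ and using (8) and (10), we find that $X=\sum_{j=0}^nE_j$ satisfies

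$$X\le C\sqrt\kappa E_0+2(E_0X')^{1/2},\qquad X'=\sum_{j<n}\sum_i\varepsilon_i^j(e_i^{j+1})^2. \tag{11}$$

Since $X'\le\kappa X$ and $nE_n\le X$, this proves (6).

3) If $\omega=\omega_\kappa$, then $\varepsilon_i^j\le2\kappa^{-1/2}$ whenever $\omega_i^j=\omega$. Thus $X'\le C\sqrt\kappa X+q\sum_i\max_{j\le n}(e_i^j)^2$, where

$$\sum_i\max_{j\le n}(e_i^j)^2\le|e^0|^2+\sum_{j<n}|d^j|(|e^j|+|e^{j+1}|)\le C\kappa E_0+C\kappa^{3/4}(E_0X)^{1/2}.$$

Writing $X=\sqrt\kappa E_0\xi$, we obtain from (11) that $\xi\le C+C(\xi+q+q\xi^{1/2})^{1/2}$. Hence $\xi\le C(1+q)^{2/3}$, which proves (7). □

By (6), the error is halved every $C\kappa$ sweeps. This is the upper bound in (4).

## 4 Realization of a prescribed trajectory

### 4.1 Generalities

The following picture motivates the construction but is not used in the proofs. For $\omega$ close to 2, SOR behaves like a weakly damped vibrating system, and the safeguard acts as friction at the kinks. Suppose that a group of unknowns is shaken so that its members cross their kink slowly in one direction and quickly in the other. The friction then has nonzero mean, and it can hold a slow error mode in place.

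Shaking consumes energy. We therefore hold many modes and release one per sweep. Each released mode passes its energy down a chain of faster modes, the last of which drives a group through its kink at high speed. The matrix converts the resulting jolt into the shaking needed by the modes still held.

### 4.2 Admissible steps

We work with $b=0$ and, provisionally, with all $\alpha_i=0$. Rule (3) still makes sense. Put $\sigma=\omega/\theta-1$. We call a triple $(x,y,f)$ an *admissible step* for the kink $z$ if either

* $x$ and $y$ lie strictly on the same side of $z$, and $f=0$; or
* $x$ and $y$ lie strictly on opposite sides of $z$, $|y-z|\ge|x-z|$, and $f=-\sigma(y-x)$.

We refer to $f$ as the *force*.

**Lemma 4.1.** *If $(x,y,f)$ is admissible and $x+\omega(t-x)=y-f$, then rule (3) returns $y$. If the first $n$ sweeps from $u^0\ne0$ consist of such steps, then $W_n\ge J(u^n)/J(u^0)$.*

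*Proof.* In the first case the full SOR step stays away from $z$, so the factor $\omega$ is used. In the second case $t-x=(y-x)/\theta$, so $|t-x|>|x-z|$. Thus $t$ lies strictly beyond $z$, and the factor $\theta$ gives $y$.

In both cases the same factor is selected after a small perturbation of $x$ and $t$. Hence $u^n$ depends continuously on the data. Let the $\alpha_i>0$ tend to zero. □

### 4.3 Modes

For $0<k\le\omega^2$ put $\mu(k)=(1-k/\omega^2)^{1/2}$. The *mode $k$ driven by* a bounded sequence $f^n$ is the bounded solution of

$$x^n=-\rho x^{n-1}+\omega\mu y^{n-1},\qquad y^n=-\rho y^{n-1}+\omega\mu x^n+f^n. \tag{12}$$

For $f=0$, the recursion is SOR with the scalar $B=\mu$. The energy of the mode is

$$\mathcal E=\tfrac12(x^2+y^2)-\mu xy=\tfrac12(x-\mu y)^2+\frac{k}{2\omega^2}y^2. \tag{13}$$

Let $\tau$ be the backward shift in $n$. Eliminating $x$ gives $y=G_kf$, where

$$G_k=\frac{1+\rho\tau}{L_k}=\sum_{i\ge0}g_i(k)\tau^i,\qquad L_k=1-(1+\rho^2-k)\tau+\rho^2\tau^2,$$

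and $g_0(k)=1$.

The value $\mu=\|B\|$ corresponds to $k_\kappa=4\kappa\omega^2/(\kappa+1)^2\in[1/\kappa,16/\kappa]$. The condition $\omega\le\omega_\kappa$ is equivalent to $k_\kappa\le\varepsilon^2$.

**Lemma 4.2.**

*(i) If $k\le\varepsilon^2$, then $L_k=(1-r\tau)(1-r'\tau)$ with $0\le r'\le\rho\le r<1$ and $k/(2\varepsilon)\le1-r\le k/\varepsilon$. The operator $P_k=k/L_k$ is convolution with a probability law on $\{0,1,\dots\}$. Its atoms are at most $k/\varepsilon$, and it gives mass at most $2e^{-kn/(4\varepsilon)}$ to $[n,\infty)$.*

*(ii) Let $k\le\varepsilon^2\le\frac14$. If $|f^n|\le F$ for all $n$, then $\mathcal E\le CF^2/k$. If $f$ is a single impulse of size $a$, then $\mathcal E\le a^2/2$.*

*(iii) If $k=1+\rho^2-2\rho\cos\vartheta$, then $g_i(k)=\rho^iD_i(\vartheta)$, where*

$$D_i(\vartheta)=\frac{\sin((i+\frac12)\vartheta)}{\sin(\vartheta/2)},\qquad|D_i|\le2i+1.$$

*In particular $g_i(\varepsilon^2)=(2i+1)\rho^i$.*

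*Proof.* (i) We have $rr'=\rho^2$, $2\rho\le r+r'<1+\rho^2$ and $(1-r)(1-r')=k$. So $r,r'$ are real, $r<1$, and $\varepsilon\le1-r'\le1-\rho^2\le2\varepsilon$. The law in question is that of a sum of two independent geometric variables with ratios $r$ and $r'$. Its atoms are at most $1-r$, and its tail is at most $2r^{n/2}$.

(ii) By (i), $|y^n|\le2F/k$. The coefficients of $(1-\tau)/(1-r\tau)$ have absolute sum 2, so $|y^n-y^{n-1}|\le4F/\varepsilon\le4F/\sqrt k$. By (12),

$$\omega\mu(x^n-\mu y^n)=-\rho(y^n-y^{n-1})-f^n+ky^n/\omega.$$

The first claim now follows from (13). The second holds because SOR does not increase the energy.

(iii) This follows from the generating function of the Chebyshev polynomials of the second kind. □

### 4.4 Construction of the matrix

The next lemma provides prescribed slow modes together with an arbitrary small symmetric coupling $K$, which acts once, after a delay of three sweeps.

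**Lemma 4.3.** *Let $H$ be a Euclidean space with a given orthonormal basis, and let $\bar n\ge1$. Suppose we are given:*

* *finitely many $k_\nu\in[k_\kappa,\varepsilon^2]$ and $w_\nu\in H$, with $\sum_\nu(w_\nu\cdot h)^2\le4|h|^2$ for all $h\in H$;*
* *a symmetric operator $K$ on $H$ with $\|K\|\le1/14$;*
* *a bounded sequence $f^n\in H$, $n\le\bar n$.*

*Define*

$$Z^n=\frac18\sum_\nu\sum_{i\ge1}g_i(k_\nu)(w_\nu\cdot f^{n-i})\,w_\nu,\qquad \widehat Y^n=Z^n+f^n+\rho^3Kf^{n-3}. \tag{14}$$

*Assume that each coordinate has a kink for which its steps $(\widehat Y^{n-1},\widehat Y^n,f^n)$, $1\le n\le\bar n$, are admissible.*

*Then there are a matrix (2), kinks and a starting point such that the first $\bar n$ sweeps consist of admissible steps, and*

$$J(u^{\bar n})\ge\frac18\sum_\nu\mathcal E_\nu(\bar n),\qquad J(u^0)\le\frac18\sum_\nu\mathcal E_\nu(0)+C\max_{-3\le n\le0}|f^n|^2. \tag{15}$$

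*Here $\mathcal E_\nu$ is the energy of the mode $k_\nu$ driven by $w_\nu\cdot f^n$.*

*Proof.* 1) Let $M=\bar n+4$. For $1\le p\le M$ put

$$\vartheta_p=\frac{2\pi p}{2M+1},\qquad \pi_p=\frac{4\sin^2(\vartheta_p/2)}{2M+1},\qquad \tilde k_p=1+\rho^2-2\rho\cos\vartheta_p\in[\varepsilon^2,\omega^2].$$

We have $\sum_p\cos(j\vartheta_p)=-\frac12$ unless $2M+1$ divides $j$. Hence

$$\sum_p\pi_pD_i(\vartheta_p)D_{i'}(\vartheta_p)=\delta_{ii'},\qquad0\le i,i'<M. \tag{16}$$

Let $Q=I-\frac18\sum_\nu w_\nu w_\nu^T$, so that $Q\succeq\frac12I$. The operators $Q_p=\pi_p(Q+D_3(\vartheta_p)K)$ are positive semidefinite because $|D_3|\le7$. By (16) and Lemma 4.2(iii),

$$\sum_pg_i(\tilde k_p)Q_p=\delta_{i0}\,Q+\delta_{i3}\,\rho^3K,\qquad0\le i<M. \tag{17}$$

The case $i=0$ shows that

$$Uh=\big((w_\nu\cdot h/\sqrt8)_\nu,\ (Q_p^{1/2}h)_p,\ 0\big)$$

is an isometry from $H$ into $\widetilde H=(\bigoplus_\nu\mathbb R)\oplus H^M\oplus\mathbb R$.

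2) Let $B$ act on these summands as multiplication by $\mu(k_\nu)$, $\mu(\tilde k_p)$ and $\mu(k_\kappa)$, respectively. Extend the image under $U$ of the basis of $H$ to an orthonormal basis of $\widetilde H$, and write $B$ in this basis. This gives a matrix (2). The unknowns of the second block that correspond to the basis of $H$ are called *visible*.

Drive (12) on each summand by the corresponding component of $Uf^n$. On the summands $\nu$, use the whole past. On the others, start from zero at time $-4$. Call the resulting state $u^n=(x^n,y^n)$. Since $J$ is the sum of the energies of the summands, (15) holds.

By (17), the visible unknowns have the values $U^Ty^n=\widehat Y^n$ for $0\le n\le\bar n$. Each differs from its plain SOR update by the corresponding coordinate of $f^n$. All other unknowns undergo plain SOR updates; we place their kinks beyond the finitely many values they take. All steps are then admissible. By Lemma 4.1 and induction, $u^1,\dots,u^{\bar n}$ are the iterates of the algorithm started at $u^0$. □

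## 5 The basic unit

### 5.1 Mean forces

Let $m\ge0$ be an integer and $R\ge R_0$. For $0\le l\le m$ put

$$k_l=\varepsilon^2R^{l-m},\qquad F_l=(\sqrt R/2)^l,\qquad\text{so that}\quad F_l^2/k_l=4^{-l}/k_0.$$

With $\mathcal L=1+\log(1/k_0)$, we assume that

$$4^m\varepsilon R\mathcal L\le c_0. \tag{18}$$

The large constant $R_0$ and the small constant $c_0$ depend only on $\theta$ and are fixed in Section 6. In particular $\varepsilon$ is small and $c\le\sigma\le1$.

We write $G_l,P_l,L_l$ for the operators with parameter $k_l$, and $g_i=g_i(k_m)=(2i+1)\rho^i$. Let $\eta_l=R^{-1/2}$ for $l<m$, and $\eta_m=1$.

A unit has groups of unknowns numbered $0,\dots,m+1$. The mode $k_l$ links group $l$ to group $l+1$. Given sequences of mean forces $\varphi_0,\dots,\varphi_{m+1}$, define

$$8Z_l=(G_l-1)(\varphi_l+\eta_l\varphi_{l+1})+\eta_{l-1}(G_{l-1}-1)(\varphi_{l-1}+\eta_{l-1}\varphi_l). \tag{19}$$

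The first term is omitted for $l=m+1$ and the second for $l=0$. The value $Z_l(n)$ depends only on the forces before time $n$.

Group $l\le m$ will be held at its kink for $t_l\le n<t_{l+1}$, where

$$t_0=-\infty,\qquad t_1=0,\qquad t_{l+1}=t_l+3+\lceil8\varepsilon\mathcal L/k_{l-1}\rceil\quad(1\le l\le m).$$

Let $h_l$ be the indicator of $\{n\ge t_l\}$, and let $\psi_0\equiv1$. For $1\le l\le m$, put $k_l'=2k_lk_{l-1}/(k_l+k_{l-1})\in[k_{l-1},2k_{l-1}]$ and

$$\psi_l=\frac{k_l'}{k_l}\,\frac{L_l}{L_{k_l'}}\,h_l=\Big[\frac{k_l'}{k_l}+\Big(1-\frac{k_l'}{k_l}\Big)\tau P_{k_l'}\Big]h_l.$$

Thus $\psi_l$ vanishes before $t_l$, is positive from $t_l$ on, and increases to 1. Since $k_lL_{l-1}+k_{l-1}L_l=(k_l+k_{l-1})L_{k_l'}$, we have

$$P_l\psi_l=P_{k_l'}h_l,\qquad(P_l+P_{l-1})\psi_l=2P_{l-1}h_l. \tag{20}$$

By the tail bound in Lemma 4.2(i), both $1-\psi_l$ and $1-P_l\psi_l$ are at most $k_0$ from time $t_{l+1}-3$ on. Therefore, for $0\le l\le m$,

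$$\psi_l(n)\ge\tfrac12,\qquad0\le G_l(1-\psi_l)(n)\le2\qquad(n\ge t_{l+1}-2). \tag{21}$$

We choose

$$\varphi_l=F_l\psi_l(1-h_{l+1}),\qquad0\le l\le m.$$

The last group receives a single jolt. Put

$$i_0=\lceil1/\varepsilon\rceil,\qquad t_*=t_{m+1}+i_0,\qquad V=F_mg_{i_0}/8.$$

Since $c/\varepsilon\le g_{i_0}\le C/\varepsilon$, we have

$$c\,4^{-m}/k_0\le V^2\le C\,4^{-m}/k_0,\qquad F_m\le V/100,\qquad t_*\le C\varepsilon\mathcal L/k_0\le Cc_0V^2. \tag{22}$$

Write $Z=Z_{m+1}$. We let $\varphi_{m+1}$ vanish except at time $t_*$, where it equals

$$a=(1-\theta/\omega)V',\qquad V'=Z(t_*-1)-Z(t_*). \tag{23}$$

This is not circular, because $V'$ involves only earlier forces.

**Lemma 5.1.**

*(i) We have $cV\le a\le V$. There is $z_{m+1}>0$ such that*

$$V'/5<Z(t_*-1)-z_{m+1}<V'/4,\qquad Z(n)\le z_{m+1}-2V/3\quad(n>t_*).$$

*If $m=0$, then $Z(n)>z_{m+1}$ for all $n<t_*$. If $m\ge1$, there is $n_0\in[t_m,t_{m+1}-3]$ such that $Z(n)<z_{m+1}$ for $n\le n_0$ and $Z(n)>z_{m+1}$ for $n_0<n<t_*$. In that case $|Z(n)-z_{m+1}|\le CV/R$ for $n_0-1\le n\le n_0+2$.*

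*(ii) For $0\le l\le m$ there is $\bar Z_l>0$ such that $Z_l(n)\le\bar Z_l$ for all $n$, and $Z_l(n)\ge\bar Z_l-CF_l$ for $t_l-2\le n<t_{l+1}$.*

*Proof.* Since $g_{i_0+j}\ge\rho^jg_{i_0}$, we have

$$\frac{F_m}8\sum_{j=i_0}^{i_0+i}g_j\ge V(1+i\rho^i),\qquad i\ge0. \tag{24}$$

(i) Let $Z^\circ$ denote $Z$ computed without the jolt. By (21),

$$0\le\frac{F_m}8\sum_{j>i}g_j-Z^\circ(t_{m+1}+i)\le F_m,\qquad i\ge0. \tag{25}$$

Hence $|V'-V|\le V/100$, which gives the bounds on $a$. Put $x=Z(t_*-1)$, so that $x\ge0.99V$. Choose $z_{m+1}\in(x-V'/4,\,x-V'/5)$ different from all values of $Z$.

For $t_{m+1}\le n<t_*$, (25) gives $Z(n)\ge x-F_m\ge z_{m+1}+V/6$. For $i\ge1$, we have $g_i\le3i\rho^i$, so (24) and (25) give

$$Z(t_*+i)\le x+F_m-V(1+i\rho^i)+ag_i/8\le x-0.99V\le z_{m+1}-2V/3.$$

For $n\le t_{m+1}$, we have $Z=\frac18F_m(G_m-1)\psi_m$. This is constant if $m=0$. If $m\ge1$, it vanishes for $n\le t_m$ and is nondecreasing. By (20) and the bound on atoms in Lemma 4.2(i), its increments are at most $F_mk_m'/(4k_m\varepsilon)\le CV/R$. For large $R_0$, this yields $n_0$.

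(ii) Let $U_l$ be the right-hand side of (19) with each $G-1$ replaced by $G$. The forces are nonnegative, so $8Z_l\le U_l$. Also $U_l-8Z_l\le CF_l$ before time $t_{l+1}$.

Put $\bar U_0=\omega/k_0$, and $\bar U_l=2\omega F_l/k_l$ for $l\ge1$. For $l\ge1$, the second identity in (20) reads

$$G_l\psi_l+R^{-1}G_{l-1}\big(\psi_l+2(1-h_l)\big)=2\omega/k_l.$$

Using $\eta_{l-1}F_{l-1}=2F_l/R$, we deduce that

$$\bar U_l-U_l=G_l\big(F_l\psi_lh_{l+1}-\eta_l\varphi_{l+1}\big)+\frac{F_l}RG_{l-1}\big(\psi_lh_{l+1}+2(1-\psi_{l-1})(1-h_l)\big). \tag{26}$$

This also holds for $l=0$, with the second term omitted.

The second term in (26) is nonnegative. For $l<m$ so is the first, by (21) and $\eta_l\varphi_{l+1}\le\frac12F_lh_{l+1}$. For $l=m$, the first term is nonnegative before $t_*$. At time $t_*+i$ it is at least $4V(1+i\rho^i)-ag_i\ge0$, by (21) and (24).

Finally, for $t_l-2\le n<t_{l+1}$, only the part containing $1-\psi_{l-1}$ contributes to (26). By (21) it is at most $4F_l/R$. Take $\bar Z_l=\bar U_l/8$. □

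### 5.2 The individual unknowns

The members of a group will be indexed by the points of a uniform probability space. We therefore describe their values and forces as random variables, although the final problem is deterministic.

Let $\xi_n$ $(n\in\mathbb Z)$, $\xi'$ and $\chi-1$ be independent fair bits. Put $\chi^*=5-3\chi$, so that $\mathbb E\chi^*=\frac12$ and $\mathbb E\chi\chi^*=0$.

Below, $\zeta>0$ is taken small after all other parameters are fixed. The notation $O(\zeta)$ is uniform in $n$, but its constant may depend on those parameters.

**Lemma 5.2.** *For small $\zeta$ there are kinks $z_l>0$ and random variables $Y_l(n),f_l(n)$, for $0\le l\le m+1$ and $n\in\mathbb Z$, each depending on at most five bits, with $\mathbb Ef_l=\varphi_l+O(\zeta)$ and the following properties. Let $Z_l$ be given by (19) with $\mathbb Ef_l$ in place of $\varphi_l$, and put $s_l=Y_l-f_l-Z_l$.*

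*(a) Every step $(Y_l(n-1),Y_l(n),f_l(n))$ is admissible for $z_l$.*

*(b) $\mathbb Es_l(n)=0$. If $|n-n'|\ge5$, then $\mathbb E\,s_l(n)s_l(n')=\mathbb E\,s_l(n)f_l(n')=0$.*

*(c) For $n\ge t_*$, all $s_l(n)$ and $f_l(n)$ vanish, except that $f_{m+1}(t_*)$ is a constant $a'=a+O(\zeta)$. For $n>t_*$, we have $Y_{m+1}(n)\le z_{m+1}-V/2$.*

*(d) $\mathbb E\,f_{m+1}(n)\chi^*=0$ for $n\ne t_*$.*

*(e) The quantity $\mathcal N(n)=\sum_l\mathbb E\big(s_l(n)^2+f_l(n)^2\big)$ satisfies*

$$\mathcal N(n)\le C\quad(n<-2),\qquad\sum_{n=-2}^{t_*-1}\mathcal N(n)\le C(c_0+R^{-2})V^2.$$

*Proof.* We first specify the crossings, which determine the forces. We then fill in the remaining values.

1) For $l\le m$, put $z_l=\bar Z_l+(2+1/\sigma)F_l$. Let $I_n$ be the event $\{\xi_n=1,\ \xi_{n-1}=\xi_{n-2}=0\}$. It has probability $\frac18$, and $I_n,I_{n+1},I_{n+2}$ are disjoint. For $t_l\le n<t_{l+1}$, prescribe on $I_n$

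$$Y_l(n-2)=z_l-\zeta,\qquad Y_l(n-1)=z_l+\zeta,\qquad Y_l(n)=z_l+\zeta-8\varphi_l(n)/\sigma.$$

On this time interval $\varphi_l$ is bounded away from zero. So for small $\zeta$ these are two admissible crossings, with forces $-2\sigma\zeta$ and $8\varphi_l(n)$. All other forces in group $l$ are zero.

2) If $m\ge1$, the last group has to pass its kink upwards around time $n_0$, and we make it do so with almost no force. On $\{\xi'=0\}$, prescribe the values $z_{m+1}-\zeta\chi$ and $z_{m+1}+\zeta\chi$ at times $n_0-1$ and $n_0$. On $\{\xi'=1\}$, prescribe the same values at times $n_0+1$ and $n_0+2$. These crossings have force $-2\sigma\zeta\chi$, which gives (d).

The only other force in this group, for any $m$, is the constant $a'$ at time $t_*$. It is defined by (23), using the mean forces just specified. Thus $\mathbb Ef_l=\varphi_l+O(\zeta)$ for all $l$. Since the kernels are summable, each $Z_l$ changes by $O(\zeta)$.

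3) Where $Y_l(n)$ is not yet prescribed, give it the constant value for which $\mathbb Es_l(n)=0$.

For $l\le m$, write this value as $z_l-v$, and let $p\ge\frac58$ be the probability of the set on which it is taken. Then

$$pv=z_l-Z_l(n)-(1+1/\sigma)\varphi_l(n)+O(\zeta)\ge F_l+O(\zeta)>0.$$

So there are no further crossings. Outside $t_l-2\le n<t_{l+1}$, both $s_l$ and $f_l$ vanish. Inside this interval, Lemma 5.1(ii) gives $|s_l|+|f_l|\le CF_l$.

In the last group, at the four times used in part 2, the constant is $z_{m+1}+2(Z(n)-z_{m+1})+O(\zeta)$. By Lemma 5.1(i), it lies on the required side of the kink, and $|s_{m+1}|+|f_{m+1}|\le CV/R$. At all other times $s_{m+1}=0$.

At time $t_*$, the whole last group moves from $Z(t_*-1)$ to $Z(t_*-1)-(\theta/\omega)V'$. Since $\theta/\omega>\frac12$, this is an admissible crossing, and its force is $a'$. Lemma 5.1(i) excludes any further crossing. This proves (a) and (c).

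4) For $l\le m$, the variables $s_l(n)$ and $f_l(n)$ depend only on $\xi_{n-2},\dots,\xi_{n+2}$. For $l=m+1$, they are nonconstant at no more than four consecutive times. This proves (b).

Before time $-2$, only group 0 contributes to $\mathcal N$, and $F_0=1$. By (18) and (22), the sum in (e) is at most

$$C+C\sum_{l=1}^m\frac{\varepsilon\mathcal L}{k_{l-1}}F_l^2+\frac{CV^2}{R^2}\le\frac{C\varepsilon R\mathcal L}{k_0}+\frac{CV^2}{R^2}\le C(c_0+R^{-2})V^2.\qquad\square$$

## 6 Proof of the lower bounds

### 6.1 Assembling the units

The sequences $s_l$ are the shaking that a unit requires. By Lemma 5.2(e), its cost is small compared with the square of the jolt, so the jolts can supply it.

**Proposition 6.1.** *The constants $R_0$ and $c_0$ can be chosen so that, if $R\ge R_0$, $k_0\ge k_\kappa$ and (18) holds, then*

$$W_n\ge\exp(-C\,4^mk_0\,n)\qquad\text{for all }n\ge1.$$

*Proof.* 1) Let $T=\lceil c_1V^2\rceil$, with $c_1$ small, and put $\gamma=e^{-1/T}$. If $c_0$ is small relative to $c_1$, then (22) gives $t_*\le c_1V^2\le T\le2c_1V^2$.

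Fix $\bar n\ge1$. For $-3\le j\le\bar n+2T$, let unit $j$ be a copy of the unit of Lemma 5.2, with its time shifted so that the jolt occurs at time $j$. Multiply its values, forces and kinks by $\gamma^j$.

Only finitely many bits occur at the times $-3,\dots,\bar n$. Let $\Xi$ be their probability space, and let $H$ be the orthogonal sum of copies of $L^2(\Xi)$, one for each group $(j,l)$. As basis we take the normalized indicators of points. Admissibility is unaffected by this normalization if the kinks are scaled accordingly.

Collect the variables of all units at time $n$ into vectors $Y^n,f^n,s^n\in H$. For $n<-3$, let $f^n$ consist of the mean forces.

Let $\mathbf 1_{j,l}$ be the constant function 1 on group $(j,l)$. In Lemma 4.3, use the vectors

$$w_{j,l}=\mathbf 1_{j,l}+\eta_l\mathbf 1_{j,l+1},\qquad0\le l\le m,$$

with parameters $k_l$. They satisfy the required inequality because $\eta_l\le1$. The vector $Z^n$ in (14) is then given by (19) on each unit. Hence

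$$Y^n=Z^n+f^n+s^n. \tag{27}$$

2) Let $\tilde f^n$ be $f^n$ without the jolt of unit $n$. By Lemma 5.2(c) and (e),

$$|s^n|^2+|\tilde f^n|^2\le\sum_{j>n}\gamma^{2j}\mathcal N(n-j+t_*)\le C\gamma^{2n}\big(T+(c_0+R^{-2})V^2\big)\le\delta_0^2\gamma^{2n}V^2. \tag{28}$$

Here $\delta_0$ can be made as small as we wish by choosing $c_1$ and $R_0$, and then $c_0$.

Let $\chi_j^*$ be the function $\chi^*$ on group $(j,m+1)$. Define

$$\Gamma h=\sum_{j=-3}^{\bar n-3}\frac{2\,(h\cdot\chi_j^*)}{\rho^3a'\gamma^j}\,s^{j+3},\qquad K=\Gamma+\Gamma^T.$$

The $\chi_j^*$ are orthogonal. By Lemma 5.2(b), the $s^n$ split into five orthogonal families. Since $a'\ge cV$, (28) gives $\|K\|\le C\delta_0\le1/14$.

By Lemma 5.2(c) and (d), $f^n\cdot\chi_j^*=\frac12a'\gamma^j\delta_{nj}$ for $-3\le n\le\bar n$. Thus $\rho^3\Gamma f^{n-3}=s^n$ for $0\le n\le\bar n$. Comparing (14) with (27), we obtain

$$\widehat Y^n-Y^n=\rho^3\Gamma^Tf^{n-3}=\sum_{j=-3}^{\bar n-3}\frac{2\,(s^{j+3}\cdot f^{n-3})}{a'\gamma^j}\,\chi_j^*.$$

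By Lemma 5.2(b), term $j$ vanishes unless $j+2\le n\le j+10$. In the inner product we may replace $f^{n-3}$ by $\tilde f^{n-3}$, because $s^{j+3}$ has mean zero on every group. By (28), the term is then bounded pointwise by $C\delta_0^2\gamma^jV\le\gamma^jV/4$.

At those times, group $(j,m+1)$ has zero force and lies at least $\gamma^jV/2$ below its kink. So $\widehat Y^n$ stays on the same side, and all its steps are admissible. Lemma 4.3 applies.

3) It remains to estimate the energies. The units with $\bar n+T<j\le\bar n+2T$ have not reached their time $t_1$ by time $\bar n$. Their modes $k_0$ therefore have $y=\gamma^j(\omega/k_0+O(\zeta))$. By (13) and (15),

$$J(u^{\bar n})\ge c\,T\gamma^{2\bar n}/k_0.$$

Apart from the jolt, the mode $k_l$ of unit $j$ is driven by a sequence bounded by $2\gamma^jF_l$. By linearity and Lemma 4.2(ii), the total energy of the modes of unit $j$ is at most

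$$C\gamma^{2j}\Big(\sum_lF_l^2/k_l+V^2\Big)\le C\gamma^{2j}/k_0.$$

Also $|f^n|^2\le CV^2\le C/k_0$ for $-3\le n\le0$. So (15) gives $J(u^0)\le CT/k_0$.

By Lemma 4.1, $W_{\bar n}\ge c\gamma^{2\bar n}$ for every $\bar n$. The algorithm has no memory, so $W_{pn}\le W_n^p$ for all $p\ge1$. Letting $p\to\infty$ gives $W_n\ge e^{-2n/T}$, and (22) completes the proof. □

### 6.2 Choice of the parameters

*Proof of Theorem 2.1.* The upper bound was proved in Section 3.

1) Take $N=2$ and $B=\mu(k_\kappa)$, with distant kinks. Start from an eigenvector of the SOR sweep for the eigenvalue $r$ of Lemma 4.2(i). Since $1-r\le k_\kappa/\varepsilon\le\sqrt{k_\kappa}\le\frac12$, we get

$$W_n\ge r^{2n}\ge\exp\big(-Cn/(\varepsilon\kappa)\big).$$

This proves the lower bound in (4) when $\varepsilon\ge e^{-3\sqrt{\log\kappa}}$.

2) Put $\Lambda=\varepsilon^2/k_\kappa\in[1,\kappa]$, and let $\ell\ge2\log R_0$. If $\Lambda<R_0$, take $m=0$ and $R=R_0$. Otherwise take $m=\lceil(\log\Lambda)/\ell\rceil$ and $R=\Lambda^{1/m}$. In both cases

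$$R_0\le R\le e^\ell,\qquad m\le1+(\log\kappa)/\ell,\qquad k_\kappa\le k_0\le R_0k_\kappa.$$

If $\varepsilon<e^{-3\sqrt{\log\kappa}}$, choose $\ell=\sqrt{\log\kappa}$. The left-hand side of (18) is at most $4^{\ell+1}e^{-2\ell}(1+\ell^2)$, which tends to zero as $\kappa\to\infty$. Proposition 6.1 gives $n(\delta)\ge c\,4^{-\ell}\kappa\log(1/\delta)$. This completes the proof of (4).

If $\varepsilon\le\kappa^{-\beta}$, choose $\ell=\frac\beta2\log\kappa$. Then $m\le1+2/\beta$, and (18) holds for large $\kappa$. Proposition 6.1 gives (5).

Finally, $2-\omega_\kappa\le4\kappa^{-1/2}\le\kappa^{-1/3}$ for large $\kappa$, so (5) applies to $\omega=\omega_\kappa$. □

**Remark 6.1.** *The examples do not rely on ties in (3). During the slow sweeps no unknown lies on its kink, and each step uses either the full factor $\omega$ or the factor $\theta$ at a strict crossing. The slow behaviour therefore persists under small perturbations of $B$, $b$, $z$, the $\alpha_i$ and $u^0$. The lower bounds also hold however the remaining cases of (3) are treated.*

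**Remark 6.2.** *In these examples the minimizer avoids all kinks when the $\alpha_i$ are small. Each run thus eventually becomes linear SOR, and for $\omega=\omega_\kappa$ it ends by converging at Young's rate. An asymptotic analysis cannot detect the loss.*

## 7 Conclusions

On red–black problems, the safeguard of [2] secures convergence but gives up the square-root speed-up in the worst case. No choice of $\omega\in[1,\omega_\kappa]$ and no fixed fallback factor in $[1,2)$ recovers any power of $\kappa$. By (7), a loss at Young's parameter requires some unknowns to trigger the safeguard many times, which is easy to monitor during a computation.

Our slow examples have small weights $\alpha_i$, and their dimension grows with $\kappa$ and $\log(1/\delta)$. Their matrices are not claimed to be sparse or to have nonpositive off-diagonal entries. Theorem 2.1 therefore does not conflict with the experiments in [2]. It shows that a guarantee of acceleration for image denoising must use more than consistent ordering and the condition number.

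We do not know whether the loss can occur for the five-point Laplacian, or whether the factor $e^{-3\sqrt{\log\kappa}}$ in (4) can be removed for all $\omega\in[1,\omega_\kappa]$.
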